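# How Strong Can a Minimal Dependence Be? A Min-Entropy Law with a Threshold at One Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimal dependence of a variable $X$ is a set of variables on which $X$ depends although it is independent of every proper subset. The standard example is the XOR of fair coins. We ask how strong such a dependence can be when its members are not fair coins. For independent members $Y_i\sim\mu_i$, we show that the largest possible mutual information is $\mathbb E\min_i\log(1/\mu_i(Y_i))$ to within 11 bits, for all marginals and all set sizes. Large minimal dependences are therefore governed by min-entropy, and the known Shannon-entropy bound can be off by any amount. At one bit of min-entropy there is a sharp threshold. If each member has a value of probability $m>1/2$, the largest squared maximal correlation at size $n$ is exactly $((1-m)/m)^{n-1}$. If no value has probability above $1/2$, it is at least $1/2$ at every size. We derive consequences for pure epistasis and for finite-sample structure learning.

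## 1 INTRODUCTION

A structural causal model (SCM) generates each variable from its direct causes and an independent noise. Constraint-based algorithms such as PC try to recover these causes from conditional independence tests [Spirtes et al., 2000]. They rely on faithfulness, which fails when several causes act only in combination. For instance, the XOR of $n$ fair coins is determined by the coins but is independent of any $n-1$ of them.

Marx et al. [2021] weakened faithfulness to admit such relations between two causes and their effect. Ramazi and Kalantari [2026] treated sets of any size, named them *minimal dependences*, and designed the MD-PC algorithm to search for them. They point out that the phenomenon extends beyond Bernoulli variables, and they motivate it by pure epistasis in genetics [Culverhouse et al., 2002]. Their examples of arbitrary size, however, are parities of fair coins, whereas genotypes and most other observed variables are far from uniform.

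This raises the question of whether the marginals of the members, which are easy to estimate, limit the strength of a minimal dependence. We determine the largest possible strength in two senses: mutual information up to an additive constant (Theorem 1), and squared maximal correlation up to a factor of two, with the exact value when every member is biased (Theorem 2). For three-valued members we also show that the strength is discontinuous at the uniform distribution (Theorem 3). Finally, we bound the size of the minimal dependences that a given sample can reveal. All proofs are in the Appendix.

## 2 PROBLEM FORMULATION

Variables take finitely many values, and $\log$ is to base two. Let $\mathcal Y=\{Y_1,\dots,Y_n\}$, $n\ge2$, consist of non-constant variables, and let $\mathcal Y_{-i}=\mathcal Y\setminus\{Y_i\}$.

**Definition 1 (Minimal dependence)** *The set $\mathcal Y$ is a* minimal dependence *of $X$ if $X\not\perp\mathcal Y$ and*
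$$X\perp\mathcal Y_{-i}\qquad\text{for all } i. \tag{1}$$

This is the weak minimal dependence of Ramazi and Kalantari [2026], in the form given by their Proposition 2. If the members are independent and there are no further variables, then $\mathcal Y\cup\{X\}$ is also a strong and symmetric minimal dependence in their sense. We refer to $P(x\mid y)$ as the *mechanism*.

We measure strength by the mutual information $I(X;\mathcal Y)$ and by the squared maximal correlation
$$\rho^2(X;\mathcal Y)=\sup_g\frac{\operatorname{Var}\mathbb E[g(X)\mid\mathcal Y]}{\operatorname{Var}g(X)}.$$
For a binary trait $X$ and genotypes $\mathcal Y$, the latter is the broad-sense heritability on the observed scale.

**Problem 1 (Strength of a minimal dependence)** *Let $Y_i\sim\mu_i$ be independent. Find*
$$C=\sup I(X;\mathcal Y)\qquad\text{and}\qquad R=\sup\rho^2(X;\mathcal Y),$$
*where the suprema are over all mechanisms satisfying* (1).

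We call $C$ the *capacity*. When all marginals equal $\mu$, we write $C_n(\mu)$. Conditioning on $Y_n$ preserves (1) for the other members, and $I(X;\mathcal Y)=I(X;\mathcal Y_{-n}\mid Y_n)$. Hence $C_n(\mu)$ is non-increasing in $n$ and has a limit $C_\infty(\mu)$.

**Example 1 (Biased XOR)** *Let $Y_i\sim\mathrm{Bernoulli}(p)$ with $p\ne1/2$, and let $X:=Y_1\oplus\dots\oplus Y_n$. Then $P(X=1\mid Y_1=1)-P(X=1\mid Y_1=0)=(1-2p)^{n-1}\neq0$, so $\mathcal Y$ is not a minimal dependence of $X$.*

One might conclude that a large minimal dependence can be substantial only if each member contains a fair coin or die. The next example shows otherwise.

**Example 2 (The 3–4–5 mechanism)** *Let $\mu=(3,4,5)/12$. No non-constant function of $Y_i$ is uniformly distributed. Assign to the three values the unit complex numbers $z_1=1$, $z_2=\mathrm i$, $z_3=-(3+4\mathrm i)/5$, and let*
$$P(X=1\mid y)=\tfrac12+\tfrac12\operatorname{Re}(z_{y_1}\cdots z_{y_n}).$$
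*Since $\mathbb E z_{Y_i}=0$, condition* (1) *holds. Moreover, $\rho^2=\frac12+\frac12\operatorname{Re}\big[(\mathbb Ez_{Y_1}^2)^n\big]\to\frac12$.*

## 3 THE CAPACITY OF A MINIMAL DEPENDENCE

The first result says that, on each outcome, the least surprising member sets the limit, and that one mechanism nearly reaches this limit on average.

**Theorem 1** *For every $n\geq2$ and all marginals $\mu_1,\dots,\mu_n$,*
$$M-11\le C\le M,\qquad\text{where}\quad M=\mathbb E\min_{i}\log\frac1{\mu_i(Y_i)}.$$

The main point is that the constant depends neither on $n$ nor on the marginals. The mechanism behind the lower bound maps each member to a point on a circle, adds the points, and adds noise that has only low frequencies. The points are placed so that these frequencies average exactly to zero over each member, which gives (1) without any loss accumulating across members. Repeating this on nested scales handles marginals whose probabilities have very different sizes.

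Write $H_\infty(\mu)=-\log\max_a\mu(a)$ for the min-entropy.

**Corollary 1** *For every $\mu$, we have $H_\infty(\mu)-11\le C_\infty(\mu)\le H_\infty(\mu)$.*

### 3.1 THE THRESHOLD AT ONE BIT

Theorem 1 does not decide whether the capacity stays positive when the min-entropy is small. To settle this, define
$$m_i=\max_a\mu_i(a),\qquad r_i=\min\Big\{1,\frac{1-m_i}{m_i}\Big\},$$
and order the members so that $r_1\le\dots\le r_n$.

**Theorem 2** *For all marginals,*
$$\tfrac12\,r_1\cdots r_{n-1}\le R\le r_1\cdots r_{n-1}, \tag{2}$$
*and the upper bound is attained if $m_i\ge1/2$ for every $i$. A binary $X$ suffices both for the lower bound and for this equality.*

*Suppose further that all marginals equal $\mu$, which has $q$ values, and write $m=m_i$ and $r=r_i$.*

1. *If $m>1/2$, then $2m^2r^n\le C_n(\mu)\ln2\le(q-1)r^{n-1}$.*
2. *If $m\le1/2$, then $C_n(\mu)\ge\log(e/2)>0.44$ for every $n$.*

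Thus $C_\infty(\mu)>0$ if and only if $H_\infty(\mu)\ge1$, and $C_\infty$ takes no value strictly between $0$ and $\log(e/2)$. Taking $m$ just above $1/2$ also shows that the constant 11 in Theorem 1 cannot be lowered below 1.

**Example 3 (Pure epistasis)** *Consider $n$ independent biallelic loci in Hardy–Weinberg proportions with minor allele frequency $p$, so that $\mu=((1-p)^2,\,2p(1-p),\,p^2)$. The threshold is $p^\star=1-1/\sqrt2\approx0.293$. For $p\le p^\star$, the largest heritability of a binary trait that is independent of every proper subset of the loci is exactly*
$$\big((1-p)^{-2}-1\big)^{n-1}.$$
*It is attained at prevalence $1-(1-p)^2$. For $p>p^\star$, heritability at least $1/2$ is attainable with any number of loci.*

Table 1: Largest heritability in Example 3, over all prevalences.

| $p$ | $n=2$ | $n=3$ | $n=5$ | $n=10$ |
|---|---|---|---|---|
| 0.10 | 0.235 | 0.055 | 0.003 | $2\times10^{-6}$ |
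| 0.20 | 0.563 | 0.316 | 0.100 | 0.006 |
| 0.25 | 0.778 | 0.605 | 0.366 | 0.104 |
| above $p^\star$ | $\ge0.5$ | $\ge0.5$ | $\ge0.5$ | $\ge0.5$ |

### 3.2 THE CORRELATED AND APPROXIMATE CASES

The exponential decay does not require independent members. Let each member have a baseline value, denoted by $0$.

**Proposition 1** *Let $\mathcal Y$ have any joint distribution and let* (1) *hold.*

1. *The total variation distance between $P_{X\mathcal Y}$ and $P_XP_{\mathcal Y}$ is at most $2^nP(Y_1\ne0,\dots,Y_n\ne0)$.*
2. *Let $\mathcal I\subseteq\{1,\dots,n\}\setminus\{k\}$, where $Y_k$ has $q$ values. Suppose that $P(Y_i=0\mid\mathcal Y_{-i})\ge b_i>0$ almost surely for each $i\in\mathcal I$. Then*
$$\rho^2(X;\mathcal Y)\le\prod_{i\in\mathcal I}\frac{1-b_i}{b_i},\qquad I(X;\mathcal Y)\ln 2\le(q-1)\prod_{i\in\mathcal I}\frac{1-b_i}{b_i}.$$

**Corollary 2** *Suppose that every variable of an acyclic SCM takes its baseline value with probability at least $m>1/2$, whatever the values of its parents. Then for every variable $X$ and every minimal dependence $\mathcal Y$ of $X$ of size $n$, the total variation distance between $P_{X\mathcal Y}$ and $P_XP_{\mathcal Y}$ is at most $(2-2m)^n$.*

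The members here need not be parents of $X$, and the in-degree is unrestricted.

The threshold also survives when (1) holds only approximately. For $X\in\{0,1\}$, let $\sigma(\mathcal Z)$ be the standard deviation of $P(X=1\mid\mathcal Z)$.

**Proposition 2** *Let the members be independent with $P(Y_i=0)=m>1/2$. For every mechanism with $X\in\{0,1\}$,*
$$\max_i\sigma(\mathcal Y_{-i})\ge(2m-1)\,\sigma(\mathcal Y)-n^{-1/2}.$$

The XOR in Example 1, with $p=1-m$, has $\sigma(\mathcal Y)\to1/2$ and $\sigma(\mathcal Y_{-i})\to(2m-1)/2$. So the factor $2m-1$ is optimal.

### 3.3 THE THREE-VALUED CASE

Let $\mu$ have three values, each of probability less than $1/2$. These probabilities are the side lengths of a non-degenerate triangle, whose shape turns out to matter. Let $\ell$ be the least positive integer such that $\ell$ times each exterior angle is a multiple of $2\pi$, with $\ell=\infty$ if there is none.

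Let $C_n^{\#}(\mu)$ be the capacity restricted to mechanisms that depend only on how many members take each value, as in Example 2. Write $\eta(s)=s\log s$, with $\eta(0)=0$.

**Theorem 3** *Let $\mu$ be as above.*

1. *If $\ell=\infty$, then $C_n^{\#}(\mu)\to\log(e/2)$. Otherwise,*
$$C_n^{\#}(\mu)\to\frac1\ell\sum_{j=0}^{\ell-1}\eta\Big(1-\frac{\cos((2j+1)\pi/\ell)}{\cos(\pi/\ell)}\Big).$$
2. *If the triangle is acute but not equilateral, then $C_\infty(\mu)\le1$.*

The first part shows that the constant $\log(e/2)$ in Theorem 2 is optimal for mechanisms based on counts. The second part applies to all mechanisms. Addition modulo 3 gives $C_\infty=\log3$ for the uniform distribution, so an arbitrarily small bias costs at least $\log(3/2)$ bits in the limit.

### 3.4 RELATION TO OTHER WORK ON JOINT-ONLY DEPENDENCE

The closest work concerns synergistic disclosure. Rassouli et al. [2020] maximize information subject to independence from each single variable. They give a linear program and a closed form for two binary variables. Rosas et al. [2020] allow independence from prescribed subsets, and our $C$ is their backbone self-synergy $B^{n-1}$. They compute it by a linear program, whose size is at least exponential in $n$, and their Lemma 3 gives $C\le\min_iH(Y_i)$ for independent members.

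Theorem 1 strengthens that bound and adds a lower bound matching up to a constant. The improvement is unbounded. If $\mu$ has one value of probability $1/2$ and $2^k$ other equally likely values, then $H(\mu)=1+k/2$, whereas $M=1+k2^{-n}$. The short argument for our upper bound is a pointwise version of the key-length bound for perfect secrecy, whose min-entropy form appears in [Dodis, 2012].

In genetics, Culverhouse et al. [2002] studied the largest heritability without main effects for a few loci. Urbanowicz et al. [2012] call models satisfying (1) pure and strict, and estimate the two-locus maximum numerically. Example 3 covers every number of loci. For binary variables, the distributions under which all proper subsets are independent form a known one-parameter family [Natarajan et al., 2023]. Our extremal mechanism for biased members comes from this family, and Theorem 2 shows that larger alphabets cannot improve on it. Kokol Bukovšek et al. [2026] study a related extremal problem for copulas, whose marginals are uniform and have no atoms.

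Three of our tools have known counterparts:

- Quadrature with prescribed weights was established on manifolds by Ehler et al. [2021], following Bondarenko et al. [2013]. Lemma 1 is an explicit, localized version on the circle.
- The polygon condition $m\le1/2$ is familiar from joint mixability [Wang and Wang, 2016].
- The three-term relation in the proof of Theorem 3 also governs the honeycomb dimer model [Kenyon et al., 2006].

## 4 CONSEQUENCES FOR THE MD-PC ALGORITHM

MD-PC examines candidate sets in increasing size. To accept $\mathcal Y$, it must in particular reject $X\perp Y_i\mid\mathcal Y_{-i}$ for some $i$. Theorem 2 limits when such a test can succeed.

**Corollary 3** *Let the members be independent with common marginal $\mu$, and consider $T$ independent observations.*

1. *Let $m>1/2$. Against every minimal dependence of size $n$, a level-$\alpha$ test of $X\perp Y_i\mid\mathcal Y_{-i}$ based on $(X,\mathcal Y)$ has power at most*
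$$\alpha+\sqrt{T(q-1)r^{n-1}/2}.$$
2. *Let $m\le1/2$. For every $n$ there is a mechanism whose minimal dependence of size $n$ can be located among $N$ independent variables with law $\mu$, with probability at least $1-\varepsilon$, whenever $T\ge32(n\ln N+\ln(1/\varepsilon))$.*

With biased members, these tests therefore cannot reveal minimal dependences much larger than $\log T/\log(1/r)$. This gives a size limit for the search that can be computed from the marginals. The limit does not make all high-order effects easy to learn: the XOR in Example 1 is a substantial joint effect whose minimal dependences are exponentially weak singletons.

## 5 CONCLUSION

We determined how strong a minimal dependence can be, given the marginals of its independent members. Its capacity is the expected smallest surprisal up to an absolute constant. With identically distributed members, its strength can stay bounded away from zero at all sizes exactly when no value has probability above one half.

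The best constant in Theorem 1, which lies between 1 and 11, remains open. We also do not know whether the first part of Theorem 3 holds for all mechanisms, or whether the capacity has a comparable formula for correlated members.

## A APPENDIX

Write $\mathbb T=\mathbb R/\mathbb Z$ and $\mathbf e(x)=\exp(2\pi\mathrm ix)$. For a variable $Z$ on a torus, let $D(Z)$ be the Kullback–Leibler divergence of its law from the uniform law.

Some constructions below use a torus-valued $X$. This causes no loss: every finite quantization of $X$ inherits (1), and $I(X;\mathcal Y)$ is the supremum of the mutual information over such quantizations.

Under (1), $P(x)=P(x\mid y_{-i})\ge P(y_i\mid y_{-i})P(x\mid y)$. Hence, for all $i$ and all $x,y$ of positive probability,
$$\frac{P(x\mid y)}{P(x)}\le\frac1{P(y_i\mid y_{-i})}. \tag{3}$$
We write $u_x(y)=P(x\mid y)/P(x)-1$. Condition (1) says that $\mathbb E[u_x\mid\mathcal Y_{-i}]=0$ for all $x$ and $i$.

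**Lemma 1** *Partition $[0,1)$ into finitely many intervals $I_a$ of lengths $0<w_a\le w$. Let $t\ge0$ be an integer with $8\pi tw\le1$. There are real numbers $\theta_a$ such that $|\theta_a-x|\le w$ for all $x\in I_a$, and*
$$\sum_aw_a\,\mathbf e(k\theta_a)=0\qquad\text{for }0<|k|\le t.$$

**Proof.** Let $c_a$ be the midpoint of $I_a$, and let $s_k=\sum_aw_a\mathbf e(k\theta_a)$. Choose $\theta$ to minimize $\Phi=\sum_{0<|k|\le t}|s_k|^2$ on the box $|\theta_a-c_a|\le w/2$. The distance condition holds, so it remains to show that $\Phi=0$.

At the minimizer, define the real trigonometric polynomial $Q(x)=\sum_{0<|k|\le t}\overline{s_k}\,\mathbf e(kx)$. Then
$$\int_0^1Q=0,\qquad\sum_aw_aQ(\theta_a)=\Phi,\qquad\frac{\partial\Phi}{\partial\theta_a}=2w_aQ'(\theta_a).$$
By minimality, $\theta_a=c_a-\frac w2\operatorname{sign}Q'(\theta_a)$ whenever $Q'(\theta_a)\ne0$. In all cases,
$$Q'(\theta_a)(c_a-\theta_a)=\tfrac w2|Q'(\theta_a)|. \tag{4}$$
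For $x\in I_a$, Taylor's formula gives
$$Q(x)\ge Q(\theta_a)+Q'(\theta_a)(x-\theta_a)-\int_{-w}^w|s|\,|Q''(x+s)|\,ds,$$
$$|Q'(\theta_a)|\ge|Q'(x)|-\int_{-w}^w|Q''(x+s)|\,ds.$$
Integrating both inequalities over $[0,1)$ and using (4), we obtain
$$0\ge\Phi+\tfrac w2\big(\|Q'\|_1-2w\|Q''\|_1\big)-w^2\|Q''\|_1.$$
Bernstein's inequality in $L^1$ states that $\|G'\|_1\le2\pi t\|G\|_1$ for every trigonometric polynomial $G$ of period one and degree at most $t$ [Zygmund, 1959, Ch. X, §3]. Taking $G=Q'$ yields $\Phi\le\frac w2(8\pi tw-1)\|Q'\|_1\le0$. □

The Fejér kernel of degree $t$ is the following probability density on $[-\frac12,\frac12)$:
$$F_t(x)=\sum_{|k|\le t}\Big(1-\frac{|k|}{t+1}\Big)\mathbf e(kx)=\frac{\sin^2(\pi(t+1)x)}{(t+1)\sin^2(\pi x)}.$$

**Lemma 2** *Let $W$ have density $F_t$, let $V$ be a random variable with $|V|\le v$, and let $c$ be a constant. If $b\ge v+2/(\pi^2(t+1))$, then $Z=c+V+W \bmod 1$ satisfies $D(Z)\ge\log(1/(32b))$.*

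**Proof.** Put $a=2/(\pi^2(t+1))$. For $0<s<1/2$,
$$P(|W|>s)\le\frac{2\cot(\pi s)}{\pi(t+1)}\le\frac as.$$
Thus $|W|$ is stochastically at most $a/\xi$, where $\xi$ is uniform on $(0,1)$. The circular distance $d(Z,c)$ is therefore stochastically at most $b/\xi$. The function $\kappa(x)=b/\big(2(b+d(x,c))^2\big)$ has integral at most one on $\mathbb T$. By Gibbs' inequality,
$$D(Z)\ge\mathbb E\log\kappa(Z)\ge\log\frac1{2b}-2\int_0^1\log\Big(1+\frac1s\Big)ds=\log\frac1{2b}-4.\qquad\square$$

**Proof of Theorem 1.** For the upper bound, take logarithms in (3), minimize over $i$, and average. For the lower bound, put $S=\max_i\mu_i(Y_i)$, so that $M=\mathbb E\log(1/S)$.

*Step 1: Scales.* Set $\delta_0=1$. For $j\ge1$, let $\delta_j$ be the least value $s$ of $S$ with $P(S\le s)\ge16^{-j}$. The sequence is non-increasing, and
$$P(S\le\delta_j)\ge16^{-j}>P(S<\delta_j)\qquad(j\geq1). \tag{5}$$
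Let $L\ge1$ be the first index at which $\delta_L$ is the least value of $S$.

*Step 2: Nested cells.* Realize the members as functions of independent uniform variables $U_i\in[0,1)$. Each value $a$ of $Y_i$ corresponds to an interval of length $\mu_i(a)$, which we call an *atom*.

For each $i$, we construct nested partitions of $[0,1)$ into intervals, called *cells*. Level 0 consists of $[0,1)$. At each level $j=1,\dots,L$, we require that:

- every cell has length in $[\delta_j,3\delta_j]$;
- no cut point is interior to an atom of length at most $\delta_j$.

Cut points inherited from earlier levels satisfy the second requirement because $\delta_j\le\delta_{j-1}$. Subdivide each level-$(j-1)$ cell from the left as follows. While the remaining length exceeds $3\delta_j$, advance by $\delta_j$. If this lands inside an atom of length at most $\delta_j$, continue to the right end of that atom. Then cut. Each piece cut off has length in $[\delta_j,2\delta_j]$, and the last piece has length in $[\delta_j,3\delta_j]$.

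*Step 3: The mechanism.* Put $w_j=3\delta_j/\delta_{j-1}$ and $t_j=\lfloor1/(8\pi w_j)\rfloor$. Rescale each level-$(j-1)$ cell to $[0,1)$ and apply Lemma 1, with $w=w_j$ and $t=t_j$, to its subcells. This defines functions $\theta_{ij}:[0,1)\to\mathbb R$ with three properties:

(a) $\theta_{ij}$ is constant on level-$j$ cells.

(b) For $0<|k|\le t_j$, the function $\mathbf e(k\theta_{ij})$ has mean zero on every level-$(j-1)$ cell.

(c) $\theta_{ij}(u)$ is within $w_j$ of the rescaled position of $u$ in its level-$(j-1)$ cell.

Let $W_j\sim F_{t_j}$ be independent noises, and define $X=(X_1,\dots,X_L)$ by
$$X_j:=\sum_{i=1}^n\theta_{ij}(U_i)+W_j \mod 1.$$

*Step 4: Condition* (1). Given $U=u$, the density of $X$ is
$$\prod_{j=1}^LF_{t_j}\Big(x_j-\sum_i\theta_{ij}(u_i)\Big).$$
Fix $i$ and average over $u_i$ in a level-$(L-1)$ cell. By (a), the first $L-1$ factors are constant there. By (b), the last factor averages to one. Repeating this at levels $L-2,\dots,0$ removes every factor. So $X$ is uniform on $\mathbb T^L$ given $(U_k)_{k\ne i}$, and (1) holds.

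*Step 5: Information on one outcome.* Condition on $\mathcal Y=y$. Let $J\le L$ be the first $j\ge1$ with $S\ge\delta_j$, and let $K$ be the number of $i$ with $\mu_i(y_i)>\delta_J$. Note that
$$\frac2{\pi^2(t_j+1)}\le\frac{16w_j}\pi\le\frac{16\delta_j}{\delta_{j-1}}.$$

For $j<J$, every observed atom is shorter than $\delta_j$ and so lies in one level-$j$ cell. All the $\theta_{ij}(U_i)$ are then determined by $y$. Lemma 2 with $v=0$ gives
$$D(X_j\mid y)\ge\log(\delta_{j-1}/\delta_j)-9.$$

For $j=J$, all but $K$ of the $\theta_{iJ}(U_i)$ are determined by $y$. Each of the other $K$ atoms has length at most $S$ and lies in one level-$(J-1)$ cell. By (c), its $\theta_{iJ}(U_i)$ differs from the rescaled position of the atom's midpoint by at most
$$w_J+\frac S{2\delta_{J-1}}\le\frac{4S}{\delta_{J-1}}.$$
Lemma 2 with $b=(16+4K)S/\delta_{J-1}$ gives
$$D(X_J\mid y)\ge\log(\delta_{J-1}/S)-9-\log(1+K/4).$$

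Divergence from a product measure is at least the sum of the marginal divergences, and these are nonnegative. Summing over $j\le J$, we obtain
$$D(X\mid y)\ge\log\frac1S-9J-\frac K{4\ln2}. \tag{6}$$

*Step 6: Averaging.* For $j\ge2$, the event $\{J\ge j\}$ equals $\{S<\delta_{j-1}\}$. By (5), $P(J\ge j)\le16^{1-j}$, so $\mathbb EJ\le16/15$.

Let $K_j=\#\{i:\mu_i(Y_i)>\delta_j\}$ and $p_{ij}=P(\mu_i(Y_i)>\delta_j)$. Independence and (5) give
$$\mathbb EK_j=\sum_ip_{ij}\le-\sum_i\ln(1-p_{ij})=-\ln P(S\le\delta_j)\le4j\ln2.$$
Conditioning on $S<\delta_{j-1}$ truncates each $\mu_i(Y_i)$ from above separately, so it cannot increase $\mathbb EK_j$. Since $K\le\sum_jK_j\mathbf 1\{J\ge j\}$,
$$\mathbb EK\le4\ln2\sum_{j\ge1}j\,16^{1-j}=4\ln2\,(16/15)^2.$$
As $X$ is uniform, $I(X;\mathcal Y)$ is the average of the left side of (6). Therefore
$$I(X;\mathcal Y)\ge M-9\cdot\tfrac{16}{15}-\big(\tfrac{16}{15}\big)^2>M-11.\qquad\square$$

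**Proof of Corollary 1.** As $n\to\infty$, some member takes a most probable value with probability tending to one. Hence $M\to H_\infty(\mu)$ by bounded convergence. □

**Proof of Proposition 1.** Let $h(x,y)=P(x,y)-P(x)P(y)$. By (1), $\sum_{y_i}h=0$, so $\sum_{y_i}|h|\le2\sum_{y_i\ne0}|h|$. Apply this to each coordinate and use $\sum_x|h(x,y)|\le2P(y)$. The total variation distance is $\frac12\sum|h|$, which proves part 1.

For part 2, let $u$ be any real function of $\mathcal Y$ with $\mathbb E[u\mid\mathcal Y_{-i}]=0$ for all $i$. Fix $i\in\mathcal I$ and $y_{-i}$. Put $p=P(Y_i=0\mid y_{-i})$ and $G=\mathbb E[u^2\mathbf 1\{Y_i\ne0\}\mid y_{-i}]$. The zero-mean condition and Cauchy–Schwarz give $p^2u(0,y_{-i})^2\le(1-p)G$. Thus
$$\mathbb E[u^2\mid y_{-i}]=p\,u(0,y_{-i})^2+G\le G/p\le G/b_i.$$
Let $A=\{Y_i\ne0\text{ for all }i\in\mathcal I\}$. Indicators involving the other coordinates are functions of $\mathcal Y_{-i}$, so the inequality can be applied to each $i\in\mathcal I$ in turn. The same successive conditioning bounds $P(A)$. We obtain
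$$\mathbb Eu^2\le\frac{\mathbb E[u^2\mathbf 1_A]}{\prod_{\mathcal I}b_i},\qquad P(A)\le\prod_{\mathcal I}(1-b_i). \tag{7}$$

First take $u=\mathbb E[g(X)\mid\mathcal Y]$ with $\mathbb Eg(X)=0$. The event $A$ is determined by $\mathcal Y_{-k}$, so it is independent of $X$. By Jensen's inequality, $\mathbb E[u^2\mathbf 1_A]\le P(A)\,\mathbb Eg(X)^2$. With (7), this proves the bound on $\rho^2$.

Next, (3) gives
$$\sum_xP(x)u_x(y)^2=\sum_x\frac{P(x\mid y)^2}{P(x)}-1\le\frac1{P(y_k\mid y_{-k})}-1.$$
Given $\mathcal Y_{-k}$, the right side has mean at most $q-1$. Hence $\sum_xP(x)\mathbb E[u_x^2\mathbf 1_A]\le(q-1)P(A)$. Now apply (7) to each $u_x$ and use $I(X;\mathcal Y)\ln2\le\sum_xP(x)\mathbb Eu_x^2$, which follows from $\ln(1+u)\le u$. □

**Proof of Theorem 2.** Label a most probable value of each member by $0$. Both upper bounds follow from Proposition 1 with $k=n$, $\mathcal I=\{i<n:m_i>1/2\}$ and $b_i=m_i$.

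For the lower bounds, we construct functions $\phi_i$ of $Y_i$ with
$$|\phi_i|\le1,\qquad\mathbb E\phi_i=0,\qquad\mathbb E|\phi_i|^2=r_i.$$
If $m_i\ge1/2$, let $\phi_i(0)=-r_i$ and let $\phi_i=1$ elsewhere.

If $m_i<1/2$, list the values and find the first one at which the cumulative probability exceeds $1/2$. The earlier values, this value, and the later values form three groups, each of probability at most $1/2$. Their probabilities are therefore the sides of a possibly degenerate triangle. Traverse this triangle in the complex plane, and let $\phi_i$ on each group be the unit direction of its side.

Put $\phi(y)=\prod_i\phi_i(y_i)$. Its average over any one member is zero. So every mechanism that is affine in $\operatorname{Re}\phi$ and $\operatorname{Im}\phi$ satisfies (1).

If all $m_i\ge1/2$, then $-r_n\le\phi\le1$, and
$$P(X=1\mid y)=1-m_n+m_n\phi(y)$$
is a valid mechanism. It has $\operatorname{Var}X=m_n(1-m_n)$ and $\operatorname{Var}P(X=1\mid\mathcal Y)=m_n^2r_1\cdots r_n$. Thus $\rho^2=r_1\cdots r_{n-1}$. Pinsker's inequality gives $I(X;\mathcal Y)\ln2\ge2\operatorname{Var}P(X=1\mid\mathcal Y)$, which completes part 1.

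If some $m_i<1/2$, then $r_n=1$. Choose $\zeta\in\{1,\mathrm i\}$ with $\mathbb E(\operatorname{Re}\zeta\phi)^2\ge\frac12\mathbb E|\phi|^2$, and set
$$P(X=1\mid y)=\tfrac12+\tfrac12\operatorname{Re}(\zeta\phi(y)). \tag{8}$$
Then $\rho^2=\mathbb E(\operatorname{Re}\zeta\phi)^2\ge\frac12r_1\cdots r_{n-1}$, which completes (2).

In part 2 we have $|\phi|=1$. Let $X\in\mathbb T$ have conditional density $1+\operatorname{Re}(\mathbf e(x)\phi(y))$. Then
$$I(X;\mathcal Y)=\int_0^1\eta(1+\cos2\pi x)\,dx=\log(e/2), \tag{9}$$
by the expansion $\ln(1+\cos s)=-\ln2+2\sum_{k\ge1}(-1)^{k+1}k^{-1}\cos ks$. □

**Proof of Corollary 2.** Generate the variables in a topological order. Given all earlier variables, each member is nonzero with probability at most $1-m$. So all members are nonzero with probability at most $(1-m)^n$, and part 1 of Proposition 1 applies. □

**Proof of Proposition 2.** Let $u=P(X=1\mid\mathcal Y)-P(X=1)$ and $\sigma=\sigma(\mathcal Y)$. We may assume $\sigma>0$. Put
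$$\alpha_i^2=\mathbb E[u^2\mid Y_i=0],\qquad\beta_i^2=\mathbb E[u^2\mid Y_i\ne0],\qquad\Delta_i=\alpha_i^2-\beta_i^2.$$
The triangle and Jensen inequalities give $\sigma(\mathcal Y_{-i})\ge m\alpha_i-(1-m)\beta_i$.

The standardized indicators of $\{Y_i=0\}$ are orthonormal. Bessel's inequality for $u^2$ therefore gives
$$m(1-m)\sum_i\Delta_i^2\le\mathbb Eu^4\le\sigma^2.$$
Choose $i$ with $|\Delta_i|\le\sigma/\sqrt{nm(1-m)}$. Since $\sigma^2=m\alpha_i^2+(1-m)\beta_i^2$, we have $|\alpha_i-\sigma|\le(1-m)|\Delta_i|/\sigma$ and $|\beta_i-\sigma|\le m|\Delta_i|/\sigma$. Hence
$$\sigma(\mathcal Y_{-i})\ge(2m-1)\sigma-2\sqrt{m(1-m)/n}\ge(2m-1)\sigma-n^{-1/2}.\qquad\square$$

**Proof of Theorem 3.** Let $z_1=1,z_2,z_3$ be the unit directions of the sides of the triangle, so that $\sum_a\mu(a)z_a=0$. A triangle is determined by its sides. Hence the equation
$$\mu(1)+\mu(2)\zeta_1+\mu(3)\zeta_2=0,\qquad|\zeta_1|=|\zeta_2|=1, \tag{10}$$
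has exactly the two solutions $(z_2,z_3)$ and $(\bar z_2,\bar z_3)$. By (3), every $u_x$ takes values in $[-1,B]$, where $B=1/\min_a\mu(a)$.

*Step 1: Lower bound in part 1.* Let $\Gamma$ be the closed group generated by $z_2$ and $z_3$, with its uniform probability measure. It is the unit circle if $\ell=\infty$, and it is cyclic of order $\ell\ge3$ otherwise. Define
$$\Omega=\{A\in\mathbb C:\operatorname{Re}(A\gamma)\ge-1\text{ for all }\gamma\in\Gamma\},\qquad\Psi(A)=\int_\Gamma\eta(1+\operatorname{Re}(A\gamma))\,d\gamma.$$
The set $\Omega$ is either the unit disc or the regular polygon with vertices $-e^{\mathrm i\pi(2j+1)/\ell}/\cos(\pi/\ell)$. The function $\Psi$ is convex and $\Gamma$-invariant, and $\Gamma$ acts transitively on the extreme points of $\Omega$. So every extreme point maximizes $\Psi$. By (9) in the first case and by substitution in the second, $\max_\Omega\Psi$ is the claimed limit.

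For $A\in\Omega$, let $X\in\Gamma$ have conditional density $1+\operatorname{Re}(Ax\,z_{y_1}\cdots z_{y_n})$. This mechanism depends only on counts, satisfies (1), and has mutual information $\Psi(A)$. Thus $C_n^{\#}\ge\max_\Omega\Psi$ for all $n$.

*Step 2: Upper bound in part 1.* For each $n$, take a mechanism that depends only on counts and satisfies (1). Let $c\in\mathbb Z^2$ record the numbers of members equal to 2 and to 3. Regard $u_x$ as a function of $c$, extended by zero to $\mathbb Z^2$. Let $X'$ have the law of $X$ and be independent of $\mathcal Y$. Define the random field
$$Z_n(k)=u_{X'}(c+k),\qquad k\in\mathbb Z^2.$$
Then $I(X;\mathcal Y)=\mathbb E\,\eta(1+Z_n(0))$. By (1),
$$\mu(1)Z_n(k)+\mu(2)Z_n(k+e_1)+\mu(3)Z_n(k+e_2)=0 \tag{11}$$
whenever $c+k$ is a possible count vector of $n-1$ members. For fixed $k$, this has probability tending to one.

The ratio of multinomial probabilities
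$$\frac{P(c=v+e_1)}{P(c=v)}=\frac{\mu(2)(n-v_1-v_2)}{\mu(1)(v_1+1)},$$
evaluated at $v=c$, tends to one in probability by the law of large numbers. The same holds for $e_2$. So shifting $c$ by a fixed vector changes its law by $o(1)$ in total variation.

Since $[-1,B]^{\mathbb Z^2}$ is compact, every subsequence of $Z_n$ has a further subsequence converging in law. Any limit $Z$ is stationary and satisfies (11) for all $k$ almost surely.

The two shifts act as commuting unitary operators on the $L^2$ space of this field. By (11) and the spectral theorem, the spectral measure of $Z(0)$ is supported on the two solutions of (10). Thus $Z(0)$ is a sum of two joint eigenvectors. Since $Z$ is real, it follows that
$$Z(k)=\operatorname{Re}\big(Az_2^{k_1}z_3^{k_2}\big)$$
for a complex random variable $A$. The bound $Z\ge-1$ forces $A\in\Omega$.

As $k$ ranges over growing squares, $z_2^{k_1}z_3^{k_2}$ becomes equidistributed in $\Gamma$ by Weyl's criterion. Stationarity and bounded convergence now give
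$$\mathbb E\,\eta(1+Z(0))=\mathbb E\Psi(A)\le\max_\Omega\Psi.$$
The left side is the limit of $I(X;\mathcal Y)$ along the subsequence, which proves part 1.

*Step 3: Part 2.* The functions $a\mapsto z_a$ and $a\mapsto\bar z_a$ form a basis of the mean-zero functions of one member. By (1), each $u=u_x$ therefore has an expansion
$$u(y)=\sum_{s\in\{-1,1\}^n}\hat u_s\prod_iz_{y_i}^{s_i}.$$

The points $z_1^2,z_2^2,z_3^2$ cut the circle into arcs equal to twice the angles of the triangle. As the triangle is acute, each arc is shorter than $\pi$. Hence some probability vector $\lambda$ satisfies $\sum_a\lambda(a)z_a^2=0$. The products in the expansion are orthonormal under $\lambda^n$, so
$$\sum_s|\hat u_s|^2=\mathbb E_{\lambda^n}u^2\le B^2.$$

Now expand $\mathbb Eu^3$ under $\mu^n$. Since $\mathbb Ez_{Y_i}^{\pm1}=0$, only terms with three identical sign vectors survive. With $\tau=|\mathbb Ez_{Y_1}^3|$, this gives
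$$|\mathbb Eu^3|\le\tau^n\sum_s|\hat u_s|^3\le\tau^nB^3.$$
Here $\tau<1$, because otherwise the $z_a$ would be the three cube roots of unity and the triangle would be equilateral.

Finally, we claim that
$$G(s)=\ln2+(\ln2-\tfrac12)s+\tfrac12s^3-(1+s)\ln(1+s)\ge0\qquad(s\ge-1).$$
We have $G(-1)=G(1)=G'(1)=0$. Also, $G''(s)=3s-1/(1+s)$ is increasing and has one zero $s_0\in(0,1)$. Convexity gives $G\ge0$ on $[s_0,\infty)$, and concavity then gives $G\geq0$ on $[-1,s_0]$.

Apply this inequality to each $u_x$ and use $\mathbb Eu_x=0$:
$$I(X;\mathcal Y)\ln2=\sum_xP(x)\,\mathbb E\big[(1+u_x)\ln(1+u_x)\big]\le\ln2+\tfrac12\tau^nB^3.$$
Letting $n\to\infty$ proves part 2. □

**Proof of Corollary 3.** The product $P_XP_{\mathcal Y}$ satisfies the null hypothesis. By Pinsker's inequality, the total variation distance between $T$ observations from it and from $P_{X\mathcal Y}$ is at most $\sqrt{T\,I(X;\mathcal Y)(\ln2)/2}$. Theorem 2 now gives part 1.

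For part 2, use mechanism (8), which is valid for all $m\le1/2$, with the same function $\phi_1$ for every variable. For each candidate set $\mathcal Z$ of size $n$, consider the statistic
$$(2X-1)\operatorname{Re}\Big(\zeta\prod_{Z\in\mathcal Z}\phi_1(Z)\Big)\in[-1,1].$$
Its mean is at least $1/2$ when $\mathcal Z=\mathcal Y$. Any other candidate contains a variable independent of $X$ and of all the remaining variables, so its mean is zero.

Accept a candidate if its sample mean exceeds $1/4$. By Hoeffding's inequality, each decision is wrong with probability at most $e^{-T/32}$. A union bound over at most $N^n$ candidates completes the proof. □
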